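# Constrained Reinforcement Learning at the Unconstrained Sample Complexity via Linear Programming with an Energy Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained reinforcement learning (RL) seeks a near-optimal policy of an unknown Markov decision process (MDP) subject to side constraints. Its minimax sample complexity is known for one constraint. With many constraints, existing bounds lose a factor of the number of constraints, the number of states, or the horizon. In this work, we show that none of these losses is necessary. We start from the linear programming (LP) framework of Ozdaglar, Pattathil, Zhang and Zhang, in which the occupancy validity constraints are relaxed as far as an error bound permits. We prove a sharper error bound, which allows each test function a slack proportional to its *energy*. With a generative model, it yields an algorithm that needs $\tilde O(SA/((1-\gamma)\epsilon^2))$ samples, for normalized returns, any concave Lipschitz objective, and *any number* of convex Lipschitz constraints. This is the minimax rate of unconstrained MDPs. With offline data under single-policy coverage, it closes the $1/(1-\gamma)$ gap left by Chen, Zhang and Wen. The framework also gives the optimal leading term under online interaction, and optimal rates for zero constraint violation. We prove matching lower bounds up to logarithmic factors.

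## 1 Introduction

Many sequential decision problems come with requirements that a single reward does not express, such as budgets for many resources, safety limits in many regions, or closeness to a reference behavior. Constrained MDPs (Altman, 1999) and convex MDPs (Zahavy et al., 2021) model these as conditions on the occupancy measure. The number $I$ of conditions can be large. For example, keeping the state distribution close to a target in total variation amounts to exponentially many linear constraints.

Without constraints, the sample complexity is well understood. Consider $S$ states, $A$ actions and discount factor $\gamma$. Write $\beta=1-\gamma$, and normalize returns to $[0,1]$. Then $\tilde\Theta(SA/(\beta\epsilon^2))$ calls to a generative model are necessary and sufficient (Azar et al., 2013; Li et al., 2020). For unnormalized returns, this is the familiar $(1-\gamma)^{-3}$ rate. Vaswani et al. (2022) obtained the same rate with *one* constraint.

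For many constraints, the optimal rate has remained open. Model-based analyses pay an extra factor of $I$ or $S$, and stochastic primal-dual methods pay extra powers of $1/\beta$. In the offline setting, the upper and lower bounds of Chen et al. (2022) differ by a factor $1/\beta$. We therefore ask:

> *Can an MDP with arbitrarily many constraints be learned at the rate of an unconstrained one?*

**Contributions.** We answer this question affirmatively. In the table, logarithmic factors are omitted, $C$ is the single-policy concentrability coefficient, $N=\min\{SA,S+I\}$, and $\varphi$ is the Slater margin.

| Setting | Best earlier bound known to us | This paper |
|---|---|---|
| Generative model | $\min\{I,S\}\,SA/(\beta\epsilon^2)$, or extra powers of $1/\beta$ | $SA/(\beta\epsilon^2)$ |
| Offline, zero violation | $CN/(\beta^2\varphi^2\epsilon^2)$ | $CN/(\beta\varphi^2\epsilon^2)$ |
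| Online, horizon $H$ (episodes, leading term) | $\min\{I,S\}\,H^2SA/\epsilon^2$ | $HSA/\epsilon^2$ |

First, our generative-model bound does not depend on $I$, even logarithmically (Theorem 1). Second, our offline algorithm needs no knowledge of the data distribution or of $C$ (Theorem 2). Both results hold for every $\epsilon\in(0,1]$, and neither needs Slater's condition when a violation of $\epsilon$ is allowed. Third, online interaction can replace the generative model at an additive cost of order $1/\epsilon$ (Theorem 3). Finally, we treat zero violation and prove lower bounds (Corollary 1 and Theorem 4).

**Our key technique: an error bound with energy slack.** Ozdaglar et al. (2023) study unconstrained offline RL. They observe that a vector $\theta$ need not satisfy the validity constraints of the LP exactly: its distance to the occupancy measure of its own policy is at most $1/\beta$ times the $\ell_1$ violation. They express this violation through sign functions and impose it as a relaxed constraint. The argument never refers to the reward, so it controls all constraints at once.

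However, the $\ell_1$ violation can only be estimated at rate $1/\sqrt n$, which leads to $n\propto1/\beta^2$. We subtract from each test function's violation a multiple of its energy. The energy absorbs the sampling noise, and we show that the error bound survives the subtraction.

### 1.1 Related Work

**Generative model.** Vaswani et al. (2022) take a union bound over a grid of Lagrange multipliers. Its extension to several constraints costs a factor $I$ (Buckley et al., 2025). Estimating the whole model costs a factor $S$ (HasanzadeZonuzy et al., 2021). Stochastic primal-dual methods for the LP (Wang, 2020; Cheng et al., 2020; Jin and Sidford, 2020) extend to convex objectives and constraints (J. Zhang et al., 2021; Bai et al., 2022), but their bounds are at least $SA/(\beta^2\epsilon^2)$.

**Offline data.** Chen et al. (2022) prove the offline bound in the table, together with a lower bound of order $CN/(\beta\epsilon^2)$. We borrow their joint $\ell_\infty$ and $\ell_1$ restriction on density ratios. H. Zhang et al. (2024) already apply the relaxed-LP approach to offline convex constrained MDPs with function approximation. Their error is of order $1/(\beta\sqrt n)$, whereas ours is of order $1/\sqrt{\beta n}$ in the tabular case.

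**Online interaction.** Miryoosefi and Jin (2022) obtain the online bound in the table through reward-free exploration. Liu et al. (2026) attain the optimal rate for one constraint.

**Tools from other work.** Our error bound uses the total-variance identity (see Azar et al., 2013), here for vectors that are not occupancy measures. Quadratic terms in the value variable also appear in regularized Lagrangians (Nachum et al., 2019). Our two updates are log-barrier mirror descent (Foster et al., 2016; Wei and Luo, 2018) and follow-the-leader for quadratic losses (Hazan et al., 2007). The online extension uses a coarse multiplicative model (Qiao et al., 2022; Z. Zhang et al., 2022) and inverse-count bonuses (Ménard et al., 2021).

### 1.2 Notation

We use $S$ and $A$ for both the sets and their sizes. We write $z=(s,a)$ and $m=SA$. The simplex over state-action pairs is $\Delta_m$, and $e_s$ is a coordinate vector. The notation $\tilde O$ hides polylogarithmic factors in $S,A,1/\beta,1/\epsilon,1/\delta,1/\varphi$, and never in $I$.

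## 2 Background

### 2.1 Model and Setup

The transition kernel $P$ is unknown, and the initial distribution $\mu_0$ is known. A stationary policy $\pi$ has occupancy measure $\theta_\pi(z)=\beta\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(z_t=z)$. We consider the problem

$$\max_\pi\ f(\theta_\pi)\qquad\text{s.t.}\qquad h(\theta_\pi)\le0. \tag{1}$$

**Assumption 1.** The functions $f,h:\mathbb R^m\to\mathbb R$ are known and $1$-Lipschitz in $\ell_1$. The function $f$ is concave, $h$ is convex, and (1) is feasible.

A constrained MDP has $f(\theta)=r^\top\theta$ and $h(\theta)=\max_{i\le I}(c_i^\top\theta-b_i)$, with $r,c_i\in[-1,1]^m$. Infinite families of constraints are covered in the same way.

Let $f^*$ be the value of (1). A stationary policy $\pi$ is an **$\epsilon$-solution** if $f(\theta_\pi)\ge f^*-\epsilon$ and $h(\theta_\pi)\le\epsilon$. We study three kinds of data.

- **Generative model.** The learner chooses a pair $z$ and receives $s'\sim P(\cdot\mid z)$.
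- **Offline data.** The learner receives $n$ i.i.d. samples with $z\sim\mu$ and $s'\sim P(\cdot\mid z)$, where $\mu$ is unknown.
- **Online interaction.** The learner runs episodes from $\mu_0$ and decides when to stop each one.

### 2.2 LP-based Reformulation

Define $(M\theta)(s)=\sum_a\theta(s,a)-\gamma\sum_z\theta(z)P(s\mid z)$. The occupancy measures are exactly the vectors $\theta\ge0$ that satisfy the *validity constraints* $M\theta=\beta\mu_0$ (Altman, 1999). Any $\theta\ge0$ induces the policy $\pi_\theta(a\mid s)\propto\theta(s,a)$, taken to be uniform where $\theta(s,\cdot)=0$.

For a test function $x\in\mathbb R^S$, let $g_x(s,s')=x(s)-\gamma x(s')$. Let $\mathbb E_\theta$ denote summation against the weights $\theta(s,a)P(s'\mid s,a)$. The **residual** and the **energy** of $x$ are

$$R(\theta,x)=x^\top(M\theta-\beta\mu_0)=\mathbb E_\theta[g_x]-\beta\mu_0^\top x,\qquad \mathcal E(\theta,x)=\mathbb E_\theta[g_x^2].$$

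## 3 Optimal Rate with a Generative Model

### 3.1 An Error Bound with Energy Slack

Let $X=[-2,2]^S$, and measure the violation of the validity constraints by

$$\Gamma_\lambda(\theta)=\max_{x\in X}\ \{R(\theta,x)-\lambda\,\mathcal E(\theta,x)\}.$$

This is a maximum of affine functions of $\theta$. Evaluating it means maximizing a concave quadratic over a box.

**Lemma 1.** For all $\theta\ge0$ and $\lambda\in[0,1/16]$,

$$\|\theta-\theta_{\pi_\theta}\|_1\le\frac{\Gamma_\lambda(\theta)}{\beta}+5\lambda\|\theta\|_1.$$

At $\lambda=0$ we have $\Gamma_0(\theta)=2\|M\theta-\beta\mu_0\|_1$, which recovers the error bound of Ozdaglar et al. (2023) up to a factor of two.

The gain comes from $\lambda>0$. The energy controls the variance of a sampled residual, so the noise that remains after subtracting $\lambda\mathcal E$ decays as $1/(\lambda n)$. Balancing $\lambda$ against $1/(\beta\lambda n)$ gives the rate $1/\sqrt{\beta n}$.

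### 3.2 A Reformulated Program & Main Result

We first maximize a single concave function $F$ that is $1$-Lipschitz in $\ell_1$. Lemma 1 suggests the minimax problem

$$\max_{\theta\in\Theta}\ \min_{x\in X}\ \ \beta F(\theta)-R(\theta,x)+\lambda\,\mathcal E(\theta,x),$$

where $\Theta\subseteq\Delta_m$ is compact and convex. We take $\Theta=\Delta_m$ except in §5.1. Coordinates that vanish on all of $\Theta$ are omitted from the sums below. Define

$$D(\theta,\theta')=\sum_z\Big(\frac{\theta(z)}{\theta'(z)}-1-\log\frac{\theta(z)}{\theta'(z)}\Big).$$

**Algorithm 1.** Set $x_1=0$ and $\theta_1=\arg\max_{\theta\in\Theta}\sum_z\log\theta(z)$. For $t=1,\dots,n$:

1. Draw $z_t=(s_t,a_t)\sim\theta_t$, and query $s_t'\sim P(\cdot\mid z_t)$.
2. Set $u_t=e_{s_t}-\gamma e_{s_t'}-\beta\mu_0$ and $\psi_t(x)=u_t^\top x-\lambda(u_t^\top x)^2$.
3. Take a supergradient $r_t$ of $F$ at $\theta_t$, and set $\tilde\ell_t=u_t^\top x_t-\beta r_t(z_t)$.
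4. Update

$$\theta_{t+1}=\arg\min_{\theta\in\Theta}\Big\{\frac\lambda2\,\tilde\ell_t\,\frac{\theta(z_t)}{\theta_t(z_t)}+D(\theta,\theta_t)\Big\},\qquad x_{t+1}=\arg\max_{x\in X}\Big\{\sum_{k\le t}\psi_k(x)-\lambda\|x\|_2^2\Big\}.$$

Output $\hat\pi=\pi_{\bar\theta}$, where $\bar\theta=\frac1n\sum_t\theta_t$.

**Proposition 1.** Let $\theta^*$ be an occupancy measure within $\ell_1$-distance $\zeta$ of $\Theta$. If $0<\lambda\le1/96$ and $n\ge m\log(5n)/(\beta\lambda^2)$, then

$$\mathbb E\big[F(\theta^*)-F(\theta_{\hat\pi})\big]\le60\lambda+5\zeta/\beta.$$

The energy plays a second role in this proposition. The regret of the $\theta$-update contains the variance term $\lambda\sum_t(u_t^\top x_t)^2$, which is exactly the quadratic part of $\sum_t\psi_t(x_t)$. The $x$-update therefore absorbs this variance, and the same curvature makes its own regret logarithmic.

To solve (1), we apply Algorithm 1 to $F=\min\{f-v,-h\}$ and bisect on $v$. The proofs for this section are in Appendix A.

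**Theorem 1.** Suppose Assumption 1 holds. For all $\epsilon\in(0,1]$ and $\delta\in(0,1)$, an $\epsilon$-solution can be found with probability at least $1-\delta$ using

$$\tilde O\Big(\frac{SA}{(1-\gamma)\epsilon^2}\Big)$$

calls to the generative model.

**Remark 1.** Each round solves two convex programs, in $m$ and $S$ variables. The constraints enter only through values and subgradients of $h$. As usual, the analysis assumes that the convex subproblems are solved exactly.

## 4 Optimal Rate with Offline Data

### 4.1 Data Coverage

Let $w_\pi=\theta_\pi/\mu$ be the density ratio, with $0/0=0$. We measure the coverage of $\pi$ by

$$\kappa(\pi)=\max\{S\|w_\pi\|_\infty,\ \|w_\pi\|_1\}.$$

With $I$ linear constraints and a linear objective, a basic optimal solution of the LP has at most $N=\min\{SA,S+I\}$ nonzero entries. If its density ratio is at most $C$, then $\kappa\le CN$. The same bound holds under the condition of Chen et al. (2022), that $\|w_{\pi^*}\|_\infty\le C$ and $\|w_{\pi^*}\|_1\le CN$.

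### 4.2 A Relaxed Program & Main Result

Let $\mu_{\mathcal D}$ and $\hat P$ be the empirical pair distribution and kernel. Define $\hat R,\hat{\mathcal E},\hat\Gamma$ by replacing $P$ with $\hat P$. Set

$$\lambda=\frac\epsilon{64},\qquad L=\log\frac{200m}{\lambda\beta\delta},\qquad B=\frac{\lambda^2\beta n}{2SL},\qquad W=\{w\in[0,B]^m:\|w\|_1\le BS\}.$$

We solve the convex program

$$\max_{w\in W,\ \theta=w\mu_{\mathcal D}}\ f(\theta)\qquad\text{s.t.}\qquad h(\theta)\le\lambda,\quad\|\theta\|_1\le1,\quad\hat\Gamma_{2\lambda}(\theta)\le2\lambda\beta, \tag{2}$$

where $w\mu_{\mathcal D}$ is the entrywise product. The output $\pi_{\mathcal D}$ is the policy induced by a solution. The last constraint in (2) is the one induced by Lemma 1.

**Theorem 2.** Suppose Assumption 1 holds, and let $\epsilon\in(0,1]$. With probability at least $1-\delta$, the following holds for every policy $\pi$ with $h(\theta_\pi)\le0$ and $n\ge4\kappa(\pi)L/(\beta\lambda^2)$. Program (2) is feasible, and

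$$f(\theta_{\pi_{\mathcal D}})\ge f(\theta_\pi)-\epsilon,\qquad h(\theta_{\pi_{\mathcal D}})\le\epsilon.$$

In particular, $\tilde O(CN/((1-\gamma)\epsilon^2))$ samples suffice under the coverage conditions of §4.1. The proof is in Appendix B. Its high-probability event does not involve $f$ or $h$, so both may be chosen after seeing the data.

## 5 Further Results Under the Same Framework

### 5.1 Online Interaction

Algorithm 1 may request pairs that are hard to reach. We first learn a coarse model, and use it to restrict $\Theta$ to distributions that some policy dominates up to a constant. Requests are then served from stored transitions.

**Theorem 3.** Suppose Assumption 1 holds and $\gamma\ge3/4$. An $\epsilon$-solution can be found with probability at least $1-\delta$ using

$$\tilde O\Big(\frac{SA}{\epsilon^2}+\frac{S^2A^2}{\beta^3\epsilon}\Big)$$

episodes, each of expected length at most $2/\beta$.

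**Remark 2 (Finite horizon).** An $H$-step MDP is a layered MDP with $SH$ states and one terminal state. Take $\beta=1/(4H)$. The time-averaged occupancy measure is then a coordinatewise rescaling of $\theta$ by factors at most $16/3$. Theorem 3 thus gives the leading term $\tilde O(HSA/\epsilon^2)$, or $\tilde O(H^3SA/\epsilon^2)$ for unnormalized returns.

### 5.2 Zero Constraint Violation

**Corollary 1.** Suppose $h(\theta_{\pi^\circ})\le-\varphi$ for some policy $\pi^\circ$ and a known $\varphi\in(0,1]$. With $\epsilon$ replaced by $\epsilon\varphi/4$ in their sample sizes, Theorems 1–3 give a policy with $f\ge f^*-\epsilon$ and $h\le0$. In Theorem 2, the coverage parameter is $\max\{\kappa(\pi^*),\kappa(\pi^\circ)\}$ for an optimal policy $\pi^*$.

*Proof.* Let $\epsilon'=\epsilon\varphi/4$. The occupancy measure $(1-\frac\epsilon4)\theta_{\pi^*}+\frac\epsilon4\theta_{\pi^\circ}$ satisfies $h+\epsilon'\le0$ and $f\ge f^*-\epsilon/2$. Moreover, $\kappa$ is convex in the occupancy measure. It remains to solve the problem $(f,h+\epsilon')$ to accuracy $\epsilon'$. ∎

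### 5.3 Lower Bounds

Bounds of the following kind go back to Azar et al. (2013), Vaswani et al. (2022) and Chen et al. (2022). We prove a version for our exact criteria in Appendix C.

**Theorem 4.** There is an absolute constant $c>0$ such that the following holds for $\gamma\ge3/4$, $S\ge3$ and $A\ge16$. Consider a learner that returns an $\epsilon$-solution with probability at least $2/3$ on every instance with a linear objective.

(a) For $\epsilon\le c$, it needs at least $cSA/(\beta\epsilon^2)$ calls to a generative model, and hence as many online transitions.

(b) Let $C\ge32$, $S\le N\le SA$ and $\epsilon\le c/\log(SA)$. Restrict to offline instances in which some optimal policy has density ratio at most $C$ and visits at most $N$ pairs. Then the learner needs $n\ge cCN/(\beta\epsilon^2\log(SA))$.

(c) Suppose one linear constraint with Slater margin $\varphi\le1/2$ must hold exactly. Then both bounds are multiplied by $\varphi^{-2}$, even when the Slater policy is covered as in (b).

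## 6 Concluding Remarks

We determined, up to logarithmic factors, the sample complexity of MDPs with arbitrarily many constraints, both with a generative model and with offline data. Both results rest on one error bound for the validity constraints, which certifies the whole occupancy measure with the optimal dependence on the horizon.

Several questions remain. Our online bound is optimal only in its leading term, and we do not know whether its second term can be removed. We have also assumed that $f$ and $h$ are known. Finally, it would be useful to have an average-reward version of Lemma 1.

## Appendix A. Omitted Details in §3

### A.1 Proof of Lemma 1

Let $\pi=\pi_\theta$ and $r=\operatorname{sign}(\theta-\theta_\pi)$. Let $y\in[-1,1]^S$ be $\beta$ times the value function of $\pi$ for the reward $r$.

By the Bellman equation, the conditional mean of $g_y$ given $s$ under $\pi$ is $\beta\sum_a\pi(a\mid s)r(s,a)$. Also, $\mu_0^\top y=r^\top\theta_\pi$. Since $\theta$ selects actions according to $\pi$,

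$$R(\theta,y)=\beta r^\top(\theta-\theta_\pi)=\beta\|\theta-\theta_\pi\|_1,\qquad \mathbb E_\theta[y(s)g_y]\le\beta\|\theta\|_1. \tag{3}$$

For the entrywise square $y^2$, we have

$$g_{y^2}\le y(s)^2-\gamma^2y(s')^2=2y(s)g_y-g_y^2.$$

Since $\mu_0^\top y^2\ge0$, it follows that

$$R(\theta,y^2)\le2\beta\|\theta\|_1-\mathcal E(\theta,y). \tag{4}$$

We test with $x=y-2\lambda y^2\in X$. By (3), (4) and the linearity of $R$ in $x$,

$$R(\theta,x)\ge\beta\|\theta-\theta_\pi\|_1+2\lambda\mathcal E(\theta,y)-4\lambda\beta\|\theta\|_1. \tag{5}$$

Next, $g_{y^2}=(y(s)+\gamma y(s'))g_y-\gamma\beta y(s')^2$, so $|g_{y^2}|\le2|g_y|+\beta$. As $\lambda\le1/16$, this gives $|g_x|\le\frac54|g_y|+\frac\beta8$. By Cauchy–Schwarz,

$$g_x^2\le\Big(\frac{25}{32}+\frac1{64}\Big)(2g_y^2+\beta^2)\le2g_y^2+\beta^2.$$

Hence $\lambda\mathcal E(\theta,x)\le2\lambda\mathcal E(\theta,y)+\lambda\beta\|\theta\|_1$. Subtracting this from (5) gives

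$$\Gamma_\lambda(\theta)\ge\beta\|\theta-\theta_\pi\|_1-5\lambda\beta\|\theta\|_1.\qquad∎$$

### A.2 Proof of Proposition 1

Let $\mathbb E_t$ denote expectation given the rounds before $t$. We have $\|u_t\|_1\le2$ and $\|r_t\|_\infty\le1$. Hence $|u_t^\top x|\le4$ on $X$, and $|\tilde\ell_t|\le5$. For every $x\in X$,

$$\mathbb E_t[u_t^\top x]=R(\theta_t,x),\qquad \mathbb E_t[(u_t^\top x)^2]\le2\mathcal E(\theta_t,x)+8\beta^2. \tag{6}$$

**Step 1: the $\theta$-update.** Put $\eta=\lambda/2$ and $\hat\ell_t=\tilde\ell_te_{z_t}/\theta_t(z_t)$. For any positive $\theta^\circ\in\Theta$, the optimality of $\theta_{t+1}$ gives

$$\eta\langle\theta_t-\theta^\circ,\hat\ell_t\rangle\le D(\theta^\circ,\theta_t)-D(\theta^\circ,\theta_{t+1})+\eta\langle\theta_t-\theta_{t+1},\hat\ell_t\rangle-D(\theta_{t+1},\theta_t).$$

Let $b=\eta\tilde\ell_t\in[-\frac12,\frac12]$. Keeping only coordinate $z_t$ of the last divergence, the last two terms are at most

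$$\max_{q>0}\{b(1-q)-(q-1-\log q)\}=b-\log(1+b)\le b^2.$$

Choose $\theta^\dagger\in\Theta$ with $\|\theta^\dagger-\theta^*\|_1\le\zeta$, and let $\theta^\circ=(1-\frac1n)\theta^\dagger+\frac1n\theta_1$. The optimality of $\theta_1$ gives $\sum_z(\theta^\circ(z)/\theta_1(z)-1)\le0$. Together with $\theta^\circ\ge\theta_1/n$, this shows $D(\theta^\circ,\theta_1)\le m\log n$. Since $\tilde\ell_t^2\le2(u_t^\top x_t)^2+2\beta^2$,

$$\sum_t\langle\theta_t-\theta^\circ,\hat\ell_t\rangle\le\frac{2m\log n}\lambda+\lambda\sum_t(u_t^\top x_t)^2+n\lambda\beta^2. \tag{7}$$

On the retained coordinates, $\hat\ell_t$ is conditionally unbiased for

$$\ell_t(s,a)=x_t(s)-\gamma\sum_{s'}P(s'\mid s,a)x_t(s')-\beta\mu_0^\top x_t-\beta r_t(s,a).$$

As $\|\ell_t\|_\infty\le5$, replacing $\theta^\circ$ by $\theta^*$ costs at most $5n\zeta+10$ in total. Since $R(\theta^*,\cdot)=0$ and $F$ is concave,

$$\langle\theta_t-\theta^*,\ell_t\rangle=R(\theta_t,x_t)+\beta r_t^\top(\theta^*-\theta_t)\ge R(\theta_t,x_t)+\beta\big(F(\theta^*)-F(\theta_t)\big).$$

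Take expectations in (7), move the quadratic term to the left, and use (6) and Jensen's inequality. This yields

$$n\beta\,\mathbb E[F(\theta^*)-F(\bar\theta)]+\mathbb E\sum_t\psi_t(x_t)\le\frac{2m\log n}\lambda+n\lambda\beta^2+5n\zeta+10. \tag{8}$$

**Step 2: the $x$-update.** Let $\Psi_t(x)=\sum_{k\le t}\psi_k(x)-\lambda\|x\|_2^2$ and $Q_t=\mathrm{Id}+\sum_{k\le t}u_ku_k^\top$. The Hessian of $\Psi_t$ is $-2\lambda Q_t$, and $x_t$ maximizes $\Psi_{t-1}$ on $X$. With $d=x_{t+1}-x_t$, we get

$$\Psi_t(x_{t+1})-\Psi_t(x_t)\le\nabla\psi_t(x_t)^\top d-\lambda d^\top Q_td\le\frac{u_t^\top Q_t^{-1}u_t}{\lambda}.$$

The last step uses $\nabla\psi_t(x_t)=(1-2\lambda u_t^\top x_t)u_t$ and $|1-2\lambda u_t^\top x_t|\le2$.

Moreover, $u_t^\top Q_t^{-1}u_t=1-\det Q_{t-1}/\det Q_t\le\log(\det Q_t/\det Q_{t-1})$, and $\log\det Q_n\le S\log(1+4n)$. Telescoping with $\Psi_t(x_t)=\Psi_{t-1}(x_t)+\psi_t(x_t)$ and $\Psi_0(x_1)=0$ gives

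$$\max_{x\in X}\sum_t\psi_t(x)\le\sum_t\psi_t(x_t)+4\lambda S+\frac{S\log(1+4n)}\lambda. \tag{9}$$

**Step 3: from samples to $\Gamma$.** Define

$$Y(x)=\sum_t\big(\mathbb E_t\psi_t(x)-2\lambda\,\mathbb E_t[(u_t^\top x)^2]-\psi_t(x)\big).$$

We have $\lambda|\psi_t(x)|\le1$ and $\psi_t(x)^2\le2(u_t^\top x)^2$. Applying $e^b\le1+b+b^2$, valid for $|b|\le1$, in each round gives $\mathbb Ee^{\lambda Y(x)}\le1$ for every fixed $x$.

The box $X$ has an $\ell_\infty$-net of radius $1/n$ and size $(2n)^S$. Moving $x$ to the net changes each $u_t^\top x$ by at most $2/n$, and so changes $Y$ by at most $2(2+32\lambda)\le5$. Therefore $\mathbb E\max_xY(x)\le S\log(2n)/\lambda+5$.

By (6), and because $R$ and $\mathcal E$ are affine in $\theta$,

$$\sum_t\psi_t(x)+Y(x)\ge n\big(R(\bar\theta,x)-6\lambda\mathcal E(\bar\theta,x)-24\lambda\beta^2\big).$$

Hence

$$n\,\mathbb E\,\Gamma_{6\lambda}(\bar\theta)\le\mathbb E\max_{x\in X}\sum_t\psi_t(x)+24n\lambda\beta^2+\frac{S\log(2n)}\lambda+5. \tag{10}$$

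**Step 4: the error bound.** Since $6\lambda\le1/16$, Lemma 1 gives

$$\beta\big(F(\bar\theta)-F(\theta_{\hat\pi})\big)\le\Gamma_{6\lambda}(\bar\theta)+30\lambda\beta.$$

Combine this with (8)–(10), and use $4\lambda S+15\le m\log(5n)/\lambda$. We obtain

$$n\beta\,\mathbb E[F(\theta^*)-F(\theta_{\hat\pi})]\le55n\lambda\beta+\frac{5m\log(5n)}\lambda+5n\zeta\le60n\lambda\beta+5n\zeta.\qquad∎$$

### A.3 Proof of Theorem 1

**Lemma 2.** Suppose a procedure, given any concave $1$-Lipschitz $F$, returns with probability at least $1/2$ a policy within $\epsilon$ of $\max_\pi F(\theta_\pi)$. Then a $4\epsilon$-solution of (1) can be found with probability at least $1-\delta$. This takes $\tilde O(1)$ calls to the procedure and $\tilde O(m/\epsilon^2)$ rollouts, each of length $\tilde O(1/\beta)$ and expected length at most $1/\beta$.

*Proof.* We first describe how to evaluate a policy. Run $\pi$ from $\mu_0$, stopping after each step with probability $\beta$. The last pair has law $\theta_\pi$. Cutting the rollout at $\lceil\beta^{-1}\log(4/\epsilon)\rceil$ steps changes this law by at most $\epsilon/2$ in $\ell_1$.

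The empirical law of $k$ rollouts has expected $\ell_1$ sampling error at most $\sqrt{m/k}$. By McDiarmid's inequality, $k=O((m+\log(1/\delta'))/\epsilon^2)$ rollouts give an estimate $\hat\theta$ with $\|\hat\theta-\theta_\pi\|_1\le\epsilon$, with probability at least $1-\delta'$.

Let $J=\lceil\log_2(2/\epsilon)\rceil+1$. To test a value $v$, call the procedure $\lceil\log_2(2J/\delta)\rceil$ times on $F_v=\min\{f-v,-h\}$ and evaluate each output. Accept $v$ if some output has $F_v(\hat\theta)\ge-2\epsilon$. Choose $\delta'$ so that all evaluations in $J$ tests succeed with probability at least $1-\delta/2$. Then, with probability at least $1-\delta$, two facts hold throughout:

- Every tested $v\le f^*$ is accepted, because $\max_\pi F_v(\theta_\pi)\ge0$.
- Every accepted $v$ comes with a policy satisfying $f\ge v-3\epsilon$ and $h\le3\epsilon$.

The interval $[f(0)-1,f(0)+1]$ contains $f^*$. Test its left end and then bisect, keeping an accepted left end and a right end that is at least $f^*$. After $J$ tests, the accepted value is at least $f^*-\epsilon$. ∎

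Take $\Theta=\Delta_m$ and $\lambda=\epsilon/480$, and let $\theta^*$ maximize $F$ over occupancy measures. The suboptimality in Proposition 1 is then nonnegative. By Markov's inequality, it is at most $\epsilon/4$ with probability at least $1/2$. Lemma 2 now gives Theorem 1. ∎

## Appendix B. Omitted Details in §4

**Lemma 3.** With probability at least $1-\delta/2$, for all $x\in X$ and all $\theta=w\mu_{\mathcal D}$ with $w\in W$ and $\|\theta\|_1\le1$,

$$R(\theta,x)-4\lambda\mathcal E(\theta,x)-\lambda\beta\ \le\ \hat R(\theta,x)-2\lambda\hat{\mathcal E}(\theta,x)\ \le\ R(\theta,x)+\lambda\beta.$$

*Proof.* Condition on the sampled pairs $z_1,\dots,z_n$. The next states are then independent.

Let $\chi_x=g_x-2\lambda g_x^2$. Since $|g_x|\le4$ and $\lambda\le1/64$, we have $\lambda|\chi_x|\le1$ and $\chi_x^2\le2g_x^2$. Define

$$Z(w,x)=\frac1n\sum_kw(z_k)\chi_x(s_k,s_k')-\mathbb E_\theta[\chi_x].$$

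The claim is equivalent to $|Z(w,x)|\le2\lambda\mathcal E(\theta,x)+\lambda\beta$.

Fix $w\in W$ and $x\in X$. Apply $e^b\le1+b+b^2$ to $b=\pm\lambda w(z_k)\chi_x(s_k,s_k')/B$, and use $w^2\le Bw$. Markov's inequality shows that, with probability at least $1-2e^{-SL}$,

$$|Z(w,x)|-2\lambda\mathcal E(w\mu_{\mathcal D},x)\le\frac{BSL}{\lambda n}=\frac{\lambda\beta}2. \tag{11}$$

The left side is convex in $w$. As in the tabular analysis of Ozdaglar et al. (2023), it is therefore enough to consider the extreme points of $W$. These are $B$ times the indicators of sets of at most $S$ pairs, so there are at most $(2m)^S$ of them.

The box $X$ has an $\ell_\infty$-net of radius $\lambda\beta/12$ and size at most $(25/(\lambda\beta))^S$. By a union bound, (11) holds for all $w\in W$ and all net points, except with probability at most $2(\delta/4)^S\le\delta/2$.

Moving $x$ to the net changes $g_x$ by at most $\lambda\beta/6$. As functions of $g_x$, the quantities $\chi_x$ and $2\lambda g_x^2$ are $\frac54$-Lipschitz and $\frac14$-Lipschitz, respectively. When $\|\theta\|_1\le1$, the left side of (11) thus changes by at most $\frac{11}4\cdot\frac{\lambda\beta}6\le\frac{\lambda\beta}2$. ∎

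*Proof of Theorem 2.* By Chernoff's bound, with probability at least $1-me^{-L}\ge1-\delta/2$, we have $\mu_{\mathcal D}(z)\ge\mu(z)/2$ whenever $\mu(z)\ge8L/n$. We work on this event and that of Lemma 3.

*Feasibility.* The condition on $n$ says that $\kappa(\pi)\le BS/2$. Let $\theta'$ equal $\theta_\pi$ on the pairs with $\mu(z)\ge8L/n$, and zero elsewhere. Then $\theta'/\mu_{\mathcal D}\le2w_\pi$, so $\theta'/\mu_{\mathcal D}\in W$. Moreover,

$$\|\theta'-\theta_\pi\|_1\le\frac{8L}n\|w_\pi\|_1\le2\lambda^2\beta\le\lambda.$$

Hence $h(\theta')\le\lambda$ and $f(\theta')\ge f(\theta_\pi)-\lambda$. Since $R(\theta_\pi,\cdot)=0$ and $|g_x|\le4$, we also have $R(\theta',x)\le8\lambda^2\beta\le\lambda\beta$ on $X$. The upper bound in Lemma 3 gives $\hat\Gamma_{2\lambda}(\theta')\le2\lambda\beta$. So $\theta'$ is feasible for (2).

*Accuracy.* Let $\theta$ solve (2). The lower bound in Lemma 3 gives $\Gamma_{4\lambda}(\theta)\le3\lambda\beta$. Lemma 1 then gives $\|\theta-\theta_{\pi_{\mathcal D}}\|_1\le23\lambda$. Therefore $f(\theta_{\pi_{\mathcal D}})\ge f(\theta_\pi)-24\lambda$ and $h(\theta_{\pi_{\mathcal D}})\le24\lambda$. ∎

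## Appendix C. Omitted Details in §5

### C.1 Proof of Theorem 3

The rollouts in Lemma 2 are available online. It thus suffices to maximize one concave $1$-Lipschitz $F$ to accuracy $O(\lambda)$ with probability at least $1/2$, for a given $\lambda\le1/96$.

Episodes stop after each observed transition with probability $\beta/2$. Let $v_\pi(z)$ be the expected number of visits to $z$ in an episode of $\pi$. From any visit onward, the expected number of steps is $2/\beta$. So the visit count $V$ of $z$ satisfies

$$\mathbb EV\le\frac2\beta\,\mathbb P(V\ge1),\qquad \mathbb EV^2\le\frac4\beta\,\mathbb EV. \tag{12}$$

In each phase, we regard the successive outcomes at each pair as a pre-drawn i.i.d. list.

**Phase 1: a coarse model.** Let $\alpha=\beta/8$ and $\tau=\lceil192\beta^{-2}\log(20Sm)\rceil$. Call $(z,s')$ *known* once it has been observed $\tau$ times. For $p=P(s'\mid z)>0$, let $T_{z,s'}$ be the position of the $\tau$-th occurrence of $s'$ in the list of $z$.

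This position is a sum of $\tau$ independent geometric variables. By Janson (2018), $\mathbb P(pT_{z,s'}\ge b\tau)$ for $b\ge1$, and $\mathbb P(pT_{z,s'}\le b\tau)$ for $0<b\le1$, are at most $e^{-\tau(b-1-\log b)}$. For $b=1\pm\alpha$, this is at most $e^{-\tau\alpha^2/3}$. Hence the event

$$\mathcal G=\{(1-\alpha)\tau\le P(s'\mid z)\,T_{z,s'}\le(1+\alpha)\tau\ \text{ whenever }P(s'\mid z)>0\}$$

has probability at least $9/10$.

On known triples, set $P^+(s'\mid z)=(1+\alpha)\tau/T_{z,s'}$ and $\tilde P=P$. On all other triples, set both to zero. Let $\theta_\pi^+$ and $\tilde\theta_\pi$ be the discounted occupancy vectors computed with these kernels. The run is aborted if a row sum of $P^+$ exceeds $1+\beta/2$.

On $\mathcal G$ we have $\tilde P\le P^+\le(1+\beta/2)\tilde P$, so the run is not aborted. Since $\gamma(1+\beta/2)\le1-\beta/2$,

$$\tilde\theta_\pi\le\theta_\pi^+\le\beta v_\pi\qquad\text{for all }\pi. \tag{13}$$

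Also on $\mathcal G$, a triple that is still unknown after $j$ visits to $z$ has $P(s'\mid z)\le2\tau/(j+1)$.

Let $n_k(z)$ count the visits to $z$ before episode $k$. In episode $k$, run a policy $\pi_k$ that maximizes $\sum_z\theta_\pi^+(z)/(n_k(z)+1)$ under the current model. Let $\rho_k=\max_\pi(1-\|\tilde\theta_\pi\|_1)$ at that time, which is nonincreasing in $k$. Summing the flow equations for $\tilde P$ and using (13), on $\mathcal G$ we get

$$\rho_k=\max_\pi\frac\gamma\beta\sum_z\tilde\theta_\pi(z)\,P(\text{unknown}\mid z)\le2\tau S\sum_z\frac{v_{\pi_k}(z)}{n_k(z)+1}.$$

For each $z$, the sum of $1/(n_k(z)+1)$ over the episodes $k\le K$ that visit $z$ is at most $1+\log K$. By (12),

$$\mathbb E[\rho_{K+1}\mathbf 1_{\mathcal G}]\le\frac{4\tau Sm(1+\log K)}{\beta K}.$$

This is at most $\lambda/10$ for some $K=\tilde O(S^2A/(\beta^3\lambda))$. Since $\tilde\theta_\pi\le\theta_\pi$, with probability at least $8/10$ the final model satisfies (13) and

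$$\|\theta_\pi-\tilde\theta_\pi\|_1\le\lambda\qquad\text{for all }\pi. \tag{14}$$

We freeze the model and condition on such an outcome.

**Phase 2: running Algorithm 1.** Redirect all unknown triples to a new absorbing sink, which $F$ ignores. In this modified MDP, the occupancy measure of $\pi$ outside the sink is $\tilde\theta_\pi$.

Call an original pair $z$ *rare* if $\max_\pi\theta_\pi^+(z)<\lambda\beta/m$. Let $\Theta$ consist of the distributions that vanish on rare pairs and are dominated, outside the sink, by some $\theta_\pi^+$. The vectors $\theta_\pi^+$ are exactly the nonnegative solutions of the flow equations for $P^+$, so $\Theta$ is a polytope.

By (13), moving the mass of rare pairs to the sink takes any occupancy measure of the modified MDP into $\Theta$. Proposition 1 therefore applies with $\zeta=2\lambda\beta$ and $n=\tilde O(m/(\beta\lambda^2))$, and gives expected suboptimality at most $70\lambda$ in the modified MDP. By Markov's inequality and (14), the true suboptimality is at most $702\lambda$ with probability at least $9/10$.

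**Serving the queries.** Queries at the sink need no data. For each original pair, keep a first-in-first-out queue of unused transitions from this phase. In round $t$, proceed as follows.

1. With probability $4\beta$, run a *regular* episode of a policy $\pi$ with $\theta_t\le\theta_\pi^+$ outside the sink.
2. Independently draw $z_t\sim\theta_t$. If its queue is empty, which we call a *shortage*, run a policy maximizing $\theta_\pi^+(z_t)$ until an episode visits $z_t$.
3. Serve the oldest transition at $z_t$, redirected to the sink if its triple is unknown.

The $j$-th query at a pair always receives the $j$-th entry of that pair's list. Hence Algorithm 1 has exactly the law it would have with a generative model of the modified MDP.

It remains to count episodes. Fix a pair $z$ that is not rare. Let $U_t=\mathbf 1\{z_t=z\}$, and let $V_t$ count the regular visits to $z$ in round $t$. Given the past, these are independent, and $\mathbb E_tV_t\ge4\theta_t(z)$ by (13). With $\nu=\beta/4$, (12) gives

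$$\mathbb E_te^{-\nu V_t}\le1-\nu\mathbb E_tV_t+\tfrac{\nu^2}2\mathbb E_tV_t^2\le1-2\nu\theta_t(z),\qquad \mathbb E_te^{\nu U_t}\le1+2\nu\theta_t(z).$$

Thus $\exp(\nu\sum_{k\le t}(U_k-V_k))$ is a supermartingale. At the $j$-th shortage at $z$, we have $\sum_{k\le t}(U_k-V_k)\ge j$, because each earlier shortage supplied at least one transition. By Ville's inequality, the expected number of shortages at $z$ is at most $\sum_{j\ge1}e^{-\nu j}\le4/\beta$.

By (12) and (13), an episode run during a shortage visits $z$ with probability at least $\lambda\beta/(2m)$. So the expected number of episodes in Phase 2 is at most

$$4\beta n+\frac{8m^2}{\lambda\beta^2}.$$

Aborting at ten times this number adds a failure probability of at most $1/10$. The procedure then succeeds with probability at least $6/10$, and Lemma 2 completes the proof. ∎

### C.2 Proof of Theorem 4

Take $S_0=S-2$ decision states, with $\mu_0$ uniform on them, and an absorbing state with zero reward. The remaining state is used only in part (c).

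Let $\Delta=16\epsilon\le1$. At a decision state, every action has reward one and either stays or exits to the absorbing state. A *good* action exits with probability $\beta$, and a *bad* action with probability $\beta(1+\Delta)$. Both Kullback–Leibler divergences between these two laws are at most $2\beta\Delta^2$.

If a policy plays bad actions with probability $y$ at $s$, its return from $s$ is $1/(1+\gamma+\gamma\Delta y)$. This is at least $\Delta y/8$ below the optimum $J^*=1/(1+\gamma)$.

Let $G$ be the output policy's probability of a good action, averaged over the decision states. An $\epsilon$-solution has $G\ge1/2$. By Markov's inequality, it suffices to give a prior on instances under which $\mathbb EG\le1/4$.

**(a)** At each decision state, independently choose one good action uniformly. Suppose the learner makes at most $n$ queries, and let $T=16n/S_0$. At most a $1/16$ fraction of the decision states receive more than $T$ queries.

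Fix $s$ and the good actions elsewhere, and stop the learner just before it exceeds $T$ queries at $s$. Compare each of the $A$ choices at $s$ with the instance that has no good action at $s$. By the chain rule, the divergences of the latter from these $A$ instances sum to at most $2\beta\Delta^2T$. Pinsker's and Jensen's inequalities then give

$$\mathbb EG\le\frac1{16}+\frac1A+\sqrt{\beta\Delta^2T/A}.$$

This is at most $1/4$ when $n\le S_0A/(1024\beta\Delta^2)$.

**(b)** Let $k=\min\{\lfloor A/16\rfloor,\lfloor N/S\rfloor\}\ge N/(32S)$. At each decision state, form $k$ blocks of 16 actions. Choose one good action in each block, uniformly and independently. All other actions are bad.

Give each pair in a block the mass $\mu(z)=1/(CkS_0)$. Put the remaining mass, which is at least $1/2$, on one pair at the absorbing state. The optimal policy that is uniform over good actions and uses this pair has density ratio at most $C$. It visits $kS_0+1\le N$ pairs.

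Let $\Lambda_z$ be the log-likelihood ratio of "good" against "bad" from the samples at $z$. One such sample contributes a term $\xi$ with

$$|\xi|\le\Delta,\qquad|\mathbb E\xi|\le2\beta\Delta^2,\qquad\mathbb E\xi^2\le3\beta\Delta^2$$

under either hypothesis. Let $t=6\log(16m)$, which is at most $1/\Delta$ by the assumption on $\epsilon$. Then

$$\mathbb Ee^{\pm t\Lambda_z}\le\exp\big(5n\mu(z)t^2\beta\Delta^2\big).$$

If $n\le CkS_0/(30t\beta\Delta^2)$, it follows that $\mathbb P(|\Lambda_z|>1/3)\le2e^{-t/6}=1/(8m)$. So, with probability at least $7/8$, all $|\Lambda_z|\le1/3$.

Within a block, the posterior probability that $z$ is good is proportional to $e^{\Lambda_z}$. On the event above, it is at most $e^{2/3}/16\le1/8$. Hence $\mathbb EG\le1/8+1/8=1/4$.

**(c)** Start with probability $1/2$ in an instance above, built for accuracy $4\varphi\epsilon$, and let $J(\pi)$ denote the return in that instance. Otherwise, start in the remaining state, which is absorbing.

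The new objective gives reward one to a single action at this state and zero elsewhere. If that action is played with probability $p$, the objective is $p/2$. Impose the constraint

$$\tfrac12\big(J^*-J(\pi)\big)-\varphi(1-p)\le0.$$

This constraint is linear in $\theta$, has coefficients in $[-1,0]$, and is the same for all instances. Its Slater margin is $\varphi$, attained at $p=0$ and $J=J^*$. The optimum has $p=1$.

A feasible $\epsilon$-optimal policy has $1-p\le2\epsilon$, and therefore $J^*-J(\pi)\le4\varphi\epsilon$. So parts (a) and (b) apply at accuracy $4\varphi\epsilon$. For offline data, halve $\mu$, and give mass $1/4$ each to the rewarded action and to one other action at the new state. The optimal and Slater policies then have density ratio at most $C$ and visit $kS_0+2\le N$ pairs. ∎
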